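# How much can semi-supervised learning gain from using all the data? The exact minimax risk for two Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Ţifrea, Yüce, Sanyal and Yang studied the minimax rate of semi-supervised learning (SSL) for symmetric 2-Gaussian mixtures, up to logarithmic factors and under lower bounds on both sample sizes. They concluded that SSL cannot improve on the rates of supervised and unsupervised learning simultaneously. We determine the minimax excess risk up to a factor $1+o(1)$ as the total sample size grows. The dimension, the signal-to-noise ratio and the number of labels may vary arbitrarily, except for one case with a single label. We also obtain finite-sample rates without logarithmic factors. The formulas quantify the gain from using both datasets. In low dimension, SSL can halve the risk of the better of the two baselines. In high dimension, it can beat both by a polynomial factor.

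## 1 Introduction

A semi-supervised learner has two simple competitors. Supervised learning (SL) discards the unlabeled data. The procedure called UL+ in [1] learns a hyperplane from the unlabeled data and uses the labels only to orient it. For symmetric 2-Gaussian mixture models (2-GMMs), Ţifrea et al. [1] showed that switching between the two is rate-optimal under their assumptions. They conjectured that the logarithmic factors in their bounds can be removed. Their experiments also showed gains that their rates do not explain.

Exact risk formulas are known in two special scalings: fixed dimension [5], and dimension proportional to both sample sizes [2]. Both keep the signal-to-noise ratio (SNR) and the fraction of labels fixed. This leaves the following question.

<p align="center"><i>What is the exact minimax risk of SSL when the dimension, the SNR and the two sample sizes are unrelated?</i></p>

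Section 2 describes the setting. Section 3 answers the question and compares SSL with SL and UL+. Section 4 gives polynomial-time algorithms that attain the minimax risk when the signal is strong. All proofs are in the appendices.

## 2 Problem setting and background

### 2.1 Linear classification for 2-GMM data

**Data distribution.** Let $d\ge2$ and let $\theta\in\mathbb R^d$ have norm $s>0$. A sample is $X=Y\theta+Z$, where $Y$ is uniform on $\{\pm1\}$ and $Z\sim\mathcal N(0,I_d)$ is independent of $Y$. An algorithm receives $n_l$ labeled and $n_u$ unlabeled independent samples and returns $\hat\theta$. It may be randomized and may depend on $s$.

**Evaluation metrics.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. If $c$ is the cosine of the angle between $\hat\theta$ and $\theta$, the classifier $\operatorname{sign}(\hat\theta\cdot x)$ has excess risk
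$$\ell(c)=\Phi(s)-\Phi(sc).$$
The output $\hat\theta=0$ is assigned a random direction. The minimax excess risk and estimation error are
$$\mathcal E^*=\inf_{\hat\theta}\sup_{\|\theta\|=s}\mathbb E\,\ell(c),\qquad \mathcal D^*=\inf_{\hat\theta}\sup_{\|\theta\|=s}\mathbb E\|\hat\theta-\theta\|.$$

**Notation.** For $\xi\sim\mathcal N(0,1)$, let $\kappa(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma\,\xi)$. Put
$$N=n_l+n_u,\qquad M=n_l+\kappa(s^2)\,n_u,\qquad b=\min\{1,s^2\},\qquad \Lambda=\frac{s^2n_l+s^4N}{d}.$$
We have $b/2\le\kappa(s^2)\le b$ (Appendix A). We write $A\sim B$ when $A/B\to1$.

### 2.2 Supervised learning and UL+

Let $F(k)$ be the expected excess risk of $\sum_{i\le k}Y_iX_i$, computed from $k$ labeled samples. This is exactly the minimax risk of SL with $k$ samples (Appendix A). Hence $\mathcal E^*_{\rm SL}=F(n_l)$ and $\mathcal E^*\ge F(N)$.

A UL+ algorithm computes a vector from the unlabeled data and uses the labeled data to choose its sign. We write $\mathcal E^*_{\rm UL+}$ for the minimax risk over this class.

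### 2.3 Prior error bounds for SSL

**Rates.** The main theorem of [1] gives, up to logarithmic factors, the rates
$$e^{-s^2/2}\min\Big\{s,\frac d{sn_l+s^3n_u}\Big\}\qquad\text{and}\qquad\min\Big\{s,\sqrt{\frac d{n_l+s^2n_u}}\Big\}$$
for $\mathcal E^*$ and, when $s\le1$, for $\mathcal D^*$. Its hypotheses include $n_u\gtrsim\max\{d,\ d\log(dn_u)/s^6\}$ and $n_l\gtrsim\log(n_u)/s^2$.

**Sharp results.** For fixed $d$ and $s$, the relative efficiency of unlabeled data follows from classical likelihood theory; see O'Neill [5]. Castelli and Cover [6] showed that the error due to orientation is exponentially small in $n_l$ when $n_u=\infty$. Lelarge and Miolane [2] found the limiting Bayes risk when $s$ is fixed and $d,n_l,n_u$ grow proportionally. Ndaoud [3] found the sharp exponent of the clustering error in any dimension and showed that it equals the supervised exponent.

## 3 Minimax risk of SSL

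### 3.1 Exact asymptotics and rates

**Theorem 1 (Exact minimax excess risk).** *Consider any sequence of parameters $(s,d,n_l,n_u)$ with $N\to\infty$.*

*(a) If $\Lambda\to\infty$ and $d=o(N)$, then*
$$\mathcal E^*\sim\frac{\phi(s)\,(d-1)}{2s\,\big(n_l+\kappa(s^2)n_u\big)}+(2\Phi(s)-1)\,\bar\Phi(s\sqrt{n_l}).$$

*(b) If $\Lambda\to\infty$, $N=O(d)$ and $n_l\ge2$, then*
$$\mathcal E^*\sim F(N),\qquad\text{and}\qquad \log F(N)\sim-\frac{s^4N}{2(d+s^2N)}.$$

*(c) If $\Lambda=O(1)$ and $d\to\infty$, then*
$$\mathcal E^*\sim\Phi(s)-\Phi(r)+(2\Phi(r)-1)\,\bar\Phi(r\sqrt{n_l}),$$
*where $r\ge0$ is the largest solution of*
$$r^2=\frac{s^4\,(n_l+\kappa(r^2)n_u)}{d+s^2\,(n_l+\kappa(r^2)n_u)}.\tag{1}$$

*(d) If $\Lambda=O(1)$ and $d=O(1)$, then, with $\mu=s^2n_l$ and $\nu=s^4n_u$,*
$$\mathcal E^*\sim\frac s{\sqrt{2\pi}}\Big(1-\mathbb E\Big\|\int u\,e^{\sqrt\mu\,u\cdot Z+\sqrt{\nu/2}\,u^\top Gu-\mu/2-\nu/4}\,du\Big\|\Big).$$
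*Here $du$ is the uniform law on the unit sphere, and $Z\in\mathbb R^d$ and $G\in\mathbb R^{d\times d}$ have independent standard normal entries.*

Every sequence has a subsequence satisfying the conditions on $\Lambda$ and $d$ of one of the four cases. If $n_l=0$, then $\mathcal E^*=\Phi(s)-\frac12$ by symmetry. The only case left out is therefore (b) with $n_l=1$.

**Theorem 2 (Finite-sample rates).** *With universal constants, and for all parameters,*
$$\mathcal D^*\asymp\min\Big\{s,\sqrt{\frac d{n_l+bn_u}}\Big\}+s\,\bar\Phi(s\sqrt{n_l}).$$
*There is a universal $N_0$ such that, again with universal constants,*
$$\mathcal E^*\asymp e^{-s^2/2}\min\Big\{s,\frac d{s(n_l+bn_u)}\Big\}+\sqrt b\;\bar\Phi(s\sqrt{n_l})+F(N)$$
*whenever (i) $s\le1$, or (ii) $N\ge N_0d$, or (iii) $N\ge N_0$ and $n_l\ge2$. In cases (i) and (ii) the term $F(N)$ can be omitted.*

**Proof sketch.** By rotation invariance, the minimax risk is the Bayes risk for the uniform prior. For (a), an exact identity splits off the cost of orientation, and a weighted van Trees inequality bounds the remainder. A one-step estimator matches both terms. For (b), we impute the labels accurately enough to preserve even the prefactor of the exponentially small supervised risk.

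For (c), we add a small amount of labeled data, which makes the posterior overlap concentrate. An integration by parts on the sphere then gives (1) for any ratio $N/d$. A resampling argument removes the added labels. Part (d) follows from convergence of likelihood ratios.

**Discussion of the theorems.** Theorem 2 removes the logarithmic factors, as conjectured in [1]. For $s\le1$ it also removes every condition on the sample sizes. For $s>1$ it shows that the term $s^3n_u$ of [1] must be replaced by $sn_u$ if the constants are to be uniform in $s$.

Theorem 1(a) says that an unlabeled point is worth exactly $\kappa(s^2)$ labeled points for learning the hyperplane. It allows $s\to0$, $s\to\infty$, growing $d$ and any number of labels. Part (b) says that two labels are as good as $N$ labels. Its exponent is that of [3], and what is new is that the ratio of the excess risks tends to one. Equation (1) is the fixed-point equation of [2]. Part (c) recovers their formula for linear classifiers and extends it to arbitrary $N/d$ and arbitrarily few labels, where an orientation term appears.

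### 3.2 Comparison of SSL with UL+ and SL in different regimes

Following [1], define the improvement ratios $h_l=\mathcal E^*/\mathcal E^*_{\rm SL}$ and $h_u=\mathcal E^*/\mathcal E^*_{\rm UL+}$.

**Corollary 3.**

1. *In the setting of Theorem 1(a), if $n_l/M\to\lambda\in(0,1)$, then $h_l\to\lambda$ and $h_u\to1-\lambda$.*
2. *If $n_l=n_u=n$, $d=n^3$ and $s^4=2n^2\log n$, then $\mathcal E^*=n^{-2+o(1)}$, while $\mathcal E^*_{\rm SL}$ and $\mathcal E^*_{\rm UL+}$ are both at least $n^{-1-o(1)}$.*

**1. Low dimension.** In the first setting, SSL improves on the better baseline by the factor $1/\max\{\lambda,1-\lambda\}$. This factor reaches its maximum of two when $n_l\sim\kappa(s^2)n_u$.

**2. High dimension.** In the second setting, $h_l$ and $h_u$ both vanish polynomially. The impossibility result of [1] thus does not extend beyond its assumption $n_u\gtrsim d$. The sample size now enters the exponent of the risk, so discarding half of the inputs changes the rate. The comparison is with UL+ as defined in [1], which does not reuse the labeled inputs in its unsupervised step.

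## 4 Algorithms that attain the minimax risk

The first algorithm attains Theorem 1(a) when $\delta\to0$ slowly. Ties in signs are broken at random.

> **Algorithm 1 (one-step estimator).** Input: the data, $s$, and $\delta\in(0,\frac12)$.
> 1. If $n_l\ge M/2$, remove $\lceil\delta n_l\rceil$ labeled points and let $v$ be the unit vector along their sum $\sum Y_iX_i$. Otherwise remove $\lceil\delta n_u\rceil$ unlabeled points and let $v$ be the top unit eigenvector of their matrix $\sum X_iX_i^\top$.
> 2. Use only the remaining points from now on, and let $M'$ be their value of $M$. Set $w=\operatorname{sign}(v\cdot\sum_{\rm labeled}Y_iX_i)\,v$.
> 3. Set $t_i=Y_i$ for labeled points and $t_i=\tanh(s\,w\cdot X_i)$ for unlabeled points.
> 4. Return $sw+\frac1{M'}(I-vv^\top)\sum_it_iX_i$.

The second algorithm attains Theorem 1(b). It reads only two labels and does not use $s$.

> **Algorithm 2 (cross-fitted labels).**
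> 1. Set aside two labeled points and put $U_0=Y_1X_1+Y_2X_2$. Split the other points into $J_1,J_2$, with sizes differing by at most one.
> 2. Let $v_j$ be the top unit eigenvector of $\sum_{i\in J_j}X_iX_i^\top$.
> 3. Put $U_j=\sum_{i\in J_j}\operatorname{sign}(v_{3-j}\cdot X_i)X_i$ and $U=U_1+\operatorname{sign}(U_1\cdot U_2)U_2$.
> 4. Return $U_0+\operatorname{sign}(U_0\cdot U)U$.

## 5 Related work

**Gaussian mixtures.** Supervised and unsupervised rates appear in [7, 8]. Miolane [9] treats unsupervised rank-one estimation in the proportional regime. Montanari and Wu [4] obtain its mutual information and, under further conditions, its matrix estimation error for diverging aspect ratios. The analysis of [2] is extended to several tasks and to uncertain labels in [10, 11]. Azar and Nadler [12] show a computational benefit of SSL under sparsity, assuming the low-degree conjecture. The separation in Corollary 3 is statistical and needs no sparsity.

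**Techniques.** Lemma 4 is a van Trees inequality [13] on the sphere. Algorithm 1 follows Le Cam's one-step principle. Spectral initialization followed by relabeling is standard; see [3]. Appendix D uses the cavity method with vanishing side information [2, 9, 14] and the covariance estimate from Eldan's stochastic localization [15]. The concavity of $\kappa$ is known from [14].

## 6 Discussion and future work

For 2-GMMs, the gain from using both datasets can be an explicit constant or a power of the sample size, depending on the dimension. Several questions remain open. We have not treated $n_l=1$ in Theorem 1(b), and for the estimation error we give only the rate. Algorithm 1 uses $s$, as does the switching algorithm of [1]. The estimators in parts (c) and (d) use the posterior, and we make no claim about their running time.

## Appendix A. Preliminaries

In the appendices we write $m=n_l$, $n=n_u$, $u=\theta/s$ and $P_u=I-uu^\top$, and we set
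$$W=\sum_{\rm labeled}Y_iX_i,\qquad\Delta=\Phi(s)-\tfrac12\asymp\sqrt b,\qquad p_0=\bar\Phi(s\sqrt m),\qquad\varepsilon=\frac{d-1}{s^2M}.$$
To prove a limit, it suffices to prove it along a subsequence of every subsequence. We therefore pass to subsequences freely.

**Elementary facts.** We have $\ell(c)+\ell(-c)=2\Delta$ and $s\phi(s)(1-c)\le\ell(c)\le s\phi(0)(1-c)$. Since $\phi(z)/\bar\Phi(z)\le z+1$ for $z\ge0$,
$$\bar\Phi(z-h)\le\bar\Phi(z)\,e^{(z+1)h}\qquad(0\le h\le z).\tag{2}$$

The law of $\gamma+\sqrt\gamma\xi$ has density $e^{z-\gamma/2}$ with respect to $\mathcal N(0,\gamma)$. This and Gaussian integration by parts give
$$\kappa(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma\xi),\qquad\kappa'(\gamma)=e^{-\gamma/2}\,\mathbb E\operatorname{sech}^3(\sqrt\gamma\xi).$$
So $\kappa$ is increasing and strictly concave, with $\kappa(0)=0$ and $\kappa'(0)=1$. Also, $1-\kappa(\gamma)$ is the least mean squared error for estimating $Y$ from $\sqrt\gamma Y+\xi$. Comparison with the best linear estimator gives $\kappa(\gamma)\ge\gamma/(1+\gamma)$. Hence $b/2\le\kappa(s^2)\le b$.

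**Two cited facts.** For a $p\times q$ standard Gaussian matrix $G$, with probability at least $1-2e^{-x}$,
$$\|GG^\top-qI\|\le C\big(\sqrt{q(p+x)}+p+x\big)\tag{3}$$
[16, Theorem 4.6.1]. If a symmetric matrix has top eigengap $g$, a symmetric perturbation $\Xi$ moves its top eigenvector by an angle whose sine is at most $2\|\Xi\|/g$ (Davis–Kahan [17]).

**Reduction to the uniform prior.** Apply a Haar rotation to the data, run an algorithm, and rotate its output back. The resulting risk, at every $\theta$, is the algorithm's average risk over uniform $u$. Minimax risks therefore equal Bayes risks for this prior, and we use the prior in all lower bounds.

With labeled data only, the posterior probability that a test point $x$ has label $y$ is proportional to $\int e^{su\cdot(W+yx)}du$. This increases with $\|W+yx\|$. So $\operatorname{sign}(W\cdot x)$ is the Bayes classifier, and $F(k)$ is the minimax risk of SL. Revealing all labels gives $\mathcal E^*\ge F(N)$.

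**Lemma 4.** *Let $\nabla$ be the spherical gradient in $u$. For any algorithm, and any bounded function $f$ of $u$ and the data that is Lipschitz in $u$ with integrable gradient,*
$$\mathbb E\big[(d-1)cf-\nabla f\cdot\nabla c\big]\le\sqrt{(d-1)s^2M\;\mathbb E[f^2(1-c^2)]}.\tag{4}$$
*Consequently, with $r_+(M)^2=s^2(s^2M+2)/(s^2M+d+1)$,*
$$\mathbb E\ell(c)\ge\mathbb E\ell(|c|)\ge\bar\Phi(r_+(M))-\bar\Phi(s)\ge\frac{s\phi(s)}2\,\frac{d-1}{s^2M+d+1}.\tag{5}$$

*Proof.* On the sphere, $c$ has Laplacian $-(d-1)c$, and $\|\nabla c\|^2=1-c^2$. Integration by parts shows that the left side of (4) equals $\mathbb E[f\,\nabla c\cdot S]$, where
$$S=sP_u\Big(W+\sum_{\rm unlabeled}\tanh(\theta\cdot X_i)X_i\Big)$$
is the score. Given $u$, the vector $P_uX_i$ is a centered Gaussian independent of $(Y_i,\theta\cdot X_i)$. Thus $\mathbb E\|S\|^2=(d-1)s^2M$, and Cauchy–Schwarz gives (4).

Take $f=c$, and put $x=\mathbb Ec^2$ and $z=(1-x)/x$. Since $\mathbb E[c^2(1-c^2)]\le x(1-x)$, inequality (4) gives $d-1-z\le\sqrt{z(d-1)s^2M}$. If $z\le d-1$, squaring yields $z\ge(d-1)/(s^2M+2)$. This bound is trivial if $z>d-1$. Hence $s^2x\le r_+(M)^2$. Now apply Jensen's inequality to the convex decreasing function $x\mapsto\bar\Phi(s\sqrt x)$. The last step of (5) uses $s-r_+\ge(s^2-r_+^2)/(2s)$. ∎

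**Lemma 5.** *Let $v$ be the unit vector along $\sum Y_iX_i$ for $k$ labeled points, or the top unit eigenvector of $\sum X_iX_i^\top$ for $k$ unlabeled points. Put $M_0=k$ or $M_0=bk$ respectively, and $\zeta=1-(v\cdot u)^2$. Then $\mathbb E\exp\big(s^2\zeta M_0/(Cd)\big)\le2$ for a universal $C$.*

*Proof.* It suffices to show that $s^2\zeta\lesssim(d+x)/M_0$ with probability at least $1-3e^{-x}$. In the labeled case, use $s^2\zeta\le\|k^{-1}\sum Y_iX_i-\theta\|^2$ and Gaussian concentration.

In the unlabeled case put $a=(d+x)/k$. By (3) and Gaussian concentration,
$$\Big\|k^{-1}\sum X_iX_i^\top-I-\theta\theta^\top\Big\|\lesssim(1+s)\sqrt a+a.$$
Davis–Kahan gives $\sqrt\zeta\lesssim\sqrt{a'}+a'$ with $a'=a/(s^2b)$. Since $\zeta\le1$, we get $\zeta\lesssim a'$. ∎

## Appendix B. Proof of Theorem 1(a)

We have $bM\ge\Lambda d/2$ if $s\le1$, and $bM\ge N/2$ if $s>1$. So $bM/d\to\infty$ and $\varepsilon\to0$. The claimed risk is $\frac12s\phi(s)\varepsilon+2\Delta p_0$.

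### B.1 Lower bound

Let $H=\theta\cdot W\sim\mathcal N(ms^2,ms^2)$. The likelihood ratio of $-\theta$ to $\theta$ is $e^{-2H}$. The minimum of the two likelihoods is even in $\theta$, and $\ell(c)+\ell(-c)=2\Delta$. Therefore
$$\mathbb E[\ell(c)\min\{1,e^{-2H}\}]=\Delta\,\mathbb E\min\{1,e^{-2H}\}=2\Delta p_0.$$
For every algorithm and all parameters, it follows that
$$\mathbb E\ell(c)=2\Delta p_0+\mathbb E\big[\ell(c)(1-e^{-2H})_+\big].\tag{6}$$
If $s^2m$ is bounded, then $s\phi(s)\varepsilon=o(\Delta p_0)$, and (6) suffices.

Suppose $s^2m\to\infty$. Put $g=(1-e^{-H})_+$ and $a_0=\mathbb E[(1-c)g^2]$. The last term of (6) is at least $s\phi(s)a_0$. We apply (4) with $f=g^2$, for which
$$\nabla f=2g\,e^{-H}\mathbf 1_{H>0}\,sP_uW.$$
Given $u$, the vector $P_uW$ is independent of $H$. Moreover $\mathbb E[e^{-2H}\mathbf 1_{H>0}]=p_0$ and $\mathbb E[g^2(1-c^2)]\le2a_0$. By Cauchy–Schwarz,
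$$\mathbb E|\nabla f\cdot\nabla c|\le2\sqrt{2a_0\,p_0\,(d-1)s^2m}.$$
Thus (4) gives
$$\mathbb Eg^2-a_0\le(1+2\sqrt{p_0})\sqrt{2a_0/\varepsilon}.$$
Since $\mathbb Eg^2\to1$, $p_0\to0$ and $\varepsilon\to0$, we obtain $a_0\ge(1-o(1))\varepsilon/2$.

### B.2 Upper bound

Fix $\delta$ and run Algorithm 1. Constants may depend on $\delta$. Put $a=|v\cdot u|$ and $\zeta=1-a^2\ge1-a$. By Lemma 5,
$$\mathbb Ee^{s^2\zeta/\tau}\le2,\qquad\text{where }\tau=C_\delta\,d/M=o(b).\tag{7}$$
Let $m'$ be the number of remaining labeled points, and let $S=s\sqrt{m'}$. Let $\tilde\theta$ be the output obtained with the correct orientation $w=\operatorname{sign}(v\cdot u)v$, and let $\tilde c$ be its cosine with $\theta$. Then
$$\mathbb E\ell(c)\le\mathbb E\ell(\tilde c)+2\Delta\,\mathbb E\bar\Phi(aS).\tag{8}$$

**The first term of (8).** Put $D=\|\tilde\theta-\theta\|^2$. We claim that
$$\ell(\tilde c)\le\frac{\phi(s)}{2s}\,De^{3D/b}.\tag{9}$$
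If $D<s^2$, then $\tilde c>0$ and $1-\tilde c^2\le D/s^2$. In this case combine $\ell(\tilde c)\le s(1-\tilde c)\phi(s)e^{D/2}$ with $1-\tilde c\le\frac12(1-\tilde c^2)(2-\tilde c^2)$. If $D\ge s^2$, use $\ell\le2s\phi(s)e^{s^2/2}$ and $4\le e^{2D/s^2}$.

Let $A=\sum t_iY_i$ and $B=\sum t_i^2$, computed with the correct orientation. Given $v$, the vectors $P_vZ_i$ are independent of all the pairs $(t_i,Y_i)$. Hence
$$\tilde\theta-\theta=s(1-a)w+\Big(\frac A{M'}-1\Big)P_v\theta+\frac{\sqrt B}{M'}\,\xi,\tag{10}$$
where, given $v$, the vector $\xi$ is standard Gaussian on $v^\perp$ and independent of $(A,B)$.

For an unlabeled point, $t_iY_i$ has the law of $\tanh(as^2+s\xi_1)$ with $\xi_1\sim\mathcal N(0,1)$. Its first two moments increase with $a$ and equal $\kappa(s^2)$ at $a=1$. Its mean is nonnegative and $s^2$-Lipschitz in $a$. So, conditionally on $v$, the means and variances of $A$ and $B$ lie in $[0,M']$, and
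$$0\le1-\mathbb E[A\mid v]/M'\le s^2\zeta/\kappa(s^2)\le2s^2\zeta/b.$$
By (7) and (10),
$$\mathbb ED\le\mathbb E\Big[s^2\zeta^2+s^2\zeta\Big(\frac1{M'}+\frac{4s^4\zeta^2}{b^2}\Big)\Big]+\frac{d-1}{M'}=\frac{d-1}{M'}+o(\tau).$$

Let $\Omega=\{|A|\le2M',\ B\le2M'\}$. If $s\ge1$, this event always holds, because $\kappa(s^2)\ge\frac12$. If $s<1$, Bernstein's inequality shows that $\mathbb P(\Omega^c)$ is exponentially small in $M$, and hence $o(\tau)$.

On $\Omega$ we have $D\lesssim s^2\zeta+\|\xi\|^2/M'$. So $D\mathbf 1_\Omega$ has subexponential norm $O(\tau)$, and
$$\mathbb E[D(e^{3D/b}-1)\mathbf 1_\Omega]=O(\tau^2/b)=o(\tau).$$
Now (9) gives
$$\mathbb E\ell(\tilde c)\le(1+o(1))\,\frac{\phi(s)(d-1)}{2sM'}.$$

**The second term of (8).** Suppose first that $m\tau\to0$. Then step 1 uses unlabeled points, so $m'=m$. By (2), (7) and Jensen's inequality,
$$\mathbb E\bar\Phi(aS)\le p_0\,\mathbb Ee^{(2m+s^{-2})s^2\zeta}\le(1+o(1))p_0.$$

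Suppose instead that $m\tau\gtrsim1$. Then $bm'\to\infty$, so $S\to\infty$ and $S/s\to\infty$. We use
$$\bar\Phi(aS)\le\bar\Phi(S)+S\phi(S/2)\,\zeta+\mathbf 1_{\zeta>3/4}.$$
Here $S\phi(S/2)=o(\phi(s))$ and $\mathbb E\zeta\le\tau/s^2$. Also $\mathbb P(\zeta>3/4)\le2e^{-3s^2/(4\tau)}=o(\phi(s)\tau/s^2)$. Since $\Delta\le s$, the last two terms contribute $o(\phi(s)\tau/s)$ to (8). If $m'=m$, then $\bar\Phi(S)=p_0$. Otherwise $m'\gtrsim M$, and $\Delta\bar\Phi(S)\le se^{-s^2m'/2}=o(\phi(s)\tau/s)$.

Finally, $M'\ge(1-\delta)M-1$. The risk is therefore at most $(1-\delta)^{-1}+o(1)$ times the claimed value. Let $\delta\to0$. ∎

## Appendix C. Proof of Theorem 1(b)

In this appendix put $r^2=s^4N/(d+s^2N)$. The hypotheses give $s\to\infty$ and $r\to\infty$. Let $p=F(N)+\bar\Phi(s)$ be the total error of SL with $N$ labels.

### C.1 Lower bound

We already know that $\mathcal E^*\ge F(N)$. By (5),
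$$p\ge\bar\Phi(r_+(N))=e^{-(1+o(1))r^2/2}.$$
Since $N=O(d)$, we have $s^2-r_+(N)^2\gtrsim1$. The function $\bar\Phi(z)e^{z^2/2}$ is decreasing, so $\bar\Phi(s)/p$ is bounded away from one. Thus $F(N)\asymp p$.

### C.2 Upper bound

It suffices to show that Algorithm 2 has total error at most $(1+o(1))p$.

**A good event.** Let $V$ be the matrix with rows $Y_iX_i$. Write $V=\mathbf 1\theta^\top+G$, where $G$ is standard Gaussian. Put $e=\mathbf 1/\sqrt N$ and $g=Gu/(s\sqrt N)$. Then
$$V\theta=s^2\sqrt N(e+g),\qquad VV^\top=dI+s^2N(ee^\top+\Xi),$$
where $\Xi=eg^\top+ge^\top+(GG^\top-dI)/(s^2N)$. Apply (3) and Gaussian concentration with $x=r^2$, and note that $r\le s$ and $d/(s^4N)\le r^{-2}$. We obtain an event $\Omega$ with $\mathbb P(\Omega^c)\le3\exp(-r^2)$ on which
$$\|g\|+\|\Xi\|\lesssim\sqrt{r^{-2}+N^{-1}}=o(1).$$

For a unit vector $x\in\mathbb R^N$, the classifier given by $V^\top x$ has error $\bar\Phi(h(x))$, where
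$$h(x)=\frac{\theta\cdot V^\top x}{\|V^\top x\|}=\frac{r\,(e+g)\cdot x}{\sqrt{1-q+q\,((e\cdot x)^2+x^\top\Xi x)}},\qquad q=\frac{s^2N}{d+s^2N}.$$
On $\Omega$, for a universal $C_0\ge1$,
$$h(e)=(1+o(1))r,\qquad|h(x)-h(e)|\le C_0r\|x-e\|\quad\text{if }\|x-e\|\le\tfrac12.\tag{11}$$
Since $p=\mathbb E\bar\Phi(h(e))$, this and C.1 prove $\log F(N)\sim-r^2/2$.

**The imputed labels.** The vector $v_j$ is proportional to $V^\top x_j$, where $x_j$ is the top eigenvector of the $J_j\times J_j$ block of $VV^\top$, extended by zeros. On $\Omega$, Davis–Kahan gives $|e\cdot x_j|=2^{-1/2}+o(1)$. Hence $|\theta\cdot v_j|\ge r/2$.

Call $i\in J_{3-j}$ *bad* if $\operatorname{sign}(v_j\cdot X_i)\ne\operatorname{sign}(v_j\cdot\theta)Y_i$. Let $K$ be the total number of bad points. Given any $v_j$ with $|\theta\cdot v_j|\ge r/2$, the points of $J_{3-j}$ are bad independently, each with probability at most $\exp(-r^2/8)$. Fix $\eta=1/(50C_0)$. Markov's inequality and a union bound over subsets give, eventually,
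$$\mathbb P(\Omega,\ K>N/r^6)\le r^6\exp(-r^2/8),$$
$$\mathbb P(\Omega,\ K>\eta^2N)\le2^{N+1}\exp(-\eta^2Nr^2/16)\le\exp(-r^2).$$

**The two sign choices.** Work on $\Omega\cap\{K\le\eta^2N\}$. Write $U_j=V^\top z_j$, where $z_j$ is a sign vector supported on $J_j$. Then
$$U_1\cdot U_2=s^2\big[(\mathbf 1\cdot z_1)(\mathbf 1\cdot z_2)+o(N^2)\big],$$
so step 3 aligns the two halves correctly. Thus $U$ is a multiple of $V^\top x'$ for a unit vector with $\|x'-e\|\le2\eta+o(1)$. By (11), $|\theta\cdot U|/\|U\|\ge0.9r$.

Unconditionally, $U_0$ is independent of $U$. So the probability that this last inequality holds and step 4 picks the wrong sign is at most $\bar\Phi(0.9\sqrt2\,r)\le\exp(-0.8r^2)$.

**Conclusion.** When the sign is right, the output is $\sqrt N\,V^\top x$ with $\|x-e\|=2\sqrt{K/N}$. If $K\le N/r^6$, then (2) and (11) give $\bar\Phi(h(x))\le(1+O(1/r))\bar\Phi(h(e))$. If $N/r^6<K\le\eta^2N$, then $h(x)\ge(0.96-o(1))r$, so $\bar\Phi(h(x))\le\exp(-0.45r^2)$. The total error is therefore at most
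$$(1+o(1))p+r^6\exp(-0.575r^2)+5\exp(-0.8r^2)=(1+o(1))p.\qquad∎$$

## Appendix D. Proof of Theorem 1(c)

### D.1 Scaling and the fixed point

Put $T=bd/s^4$. The hypotheses give $m=O(T)$, $bn=O(T)$ and $bT=\min\{d,d/s^4\}\to\infty$. Pass to a subsequence along which $s$ converges in $[0,\infty]$ and
$$m/T\to\mu,\qquad bn/T\to\nu,\qquad b/s^2\to\omega.$$
Let $\kappa_0(x)=\lim\kappa(bx)/b$. For $\alpha,\beta\ge0$, let $x(\alpha,\beta)$ be the largest nonnegative fixed point of
$$f(x)=\frac{\alpha+\beta\kappa_0(x)}{1+\omega(\alpha+\beta\kappa_0(x))}.$$

If $b\to0$, then $\kappa_0(x)=x$ and $\omega=1$. Otherwise $\kappa_0$ is bounded and strictly concave. So $f$ is bounded and nonnegative, and it is either constant or strictly concave. Consequently $f(x)>x$ for $0<x<x(\alpha,\beta)$, and $f(x)<x$ for $x>x(\alpha,\beta)$. The fixed point is unique if $\alpha>0$.

These strict inequalities show that the largest fixed point is continuous under pointwise convergence of such maps. Hence $x(\alpha,\beta)$ is continuous. Dividing (1) by $b$ shows likewise that $r^2/b\to x_*:=x(\mu,\nu)$.

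Put $\varphi=\Phi-\frac12$ and $\Gamma(z)=2\varphi(z)\varphi(z\sqrt m)$. Both functions are 1-Lipschitz. Call $\mathbb E\varphi(w\cdot\theta)$ the *gain* of a unit-vector estimator $w$. Its risk is $\Delta$ minus its gain.

The claimed risk is $\Delta-\Gamma(r)$. It is of order $\sqrt b$, because $r=O(\sqrt b)$ and $r/s$ is bounded away from one. It therefore suffices to show that the optimal gain is $\Gamma(r)+o(\sqrt b)$.

### D.2 The posterior overlap

In *experiment $(t,k)$* we observe $k$ unlabeled points and the path $W_{t'}=t'\theta+B_{t'}$ for $t'\le t$, where $B$ is a Brownian motion in $\mathbb R^d$. By sufficiency, our problem is experiment $(m,n)$. All estimates below are uniform over $t,bk\le KT$, for any fixed $K$.

Let $\langle\cdot\rangle$ denote the average over independent posterior draws $(\theta^j,y^j)$, $j\ge1$, of the parameter and the $k$ labels. Given the data, the truth $(\theta^0,y^0)=(\theta,Y)$ is one more such draw. Let $\bar\theta$ and $\Sigma$ be the posterior mean and covariance of $\theta$. Put
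$$R_{ij}=\theta^i\cdot\theta^j,\quad Q_{ij}=t+y^i\cdot y^j,\quad R=R_{12},\quad Q=Q_{12},\quad\rho=\mathbb ER=\mathbb E\|\bar\theta\|^2.$$
Since $\langle R^2\rangle=\|\Sigma+\bar\theta\bar\theta^\top\|_F^2$,
$$\mathsf v:=\operatorname{Var}R=\mathbb E\|\Sigma\|_F^2+2\,\mathbb E\,\bar\theta^\top\Sigma\bar\theta+\operatorname{Var}\|\bar\theta\|^2.\tag{12}$$

**Lemma 6.** *Each moment $\mathbb ER^j$ is nonnegative and nondecreasing in $t$ and $k$. Moreover $\mathbb EQ^2=O(T^2)$, and $\mathbb Ee^{\lambda|R|/b}=O(1)$ for every fixed $\lambda>0$.*

*Proof.* We have $\mathbb ER^j=\mathbb E\|\langle\theta^{\otimes j}\rangle\|^2$, which can only increase when more is revealed. Similarly, revealing $\theta$ gives $\mathbb E\langle y_iy_j\rangle^2\le\kappa(s^2)^2$ for $i\ne j$. So $\mathbb E(y^1\cdot y^2)^2\le k+b^2k^2=O(T^2)$.

If $s\le1$, then $|R|\le b$. Let $s>1$. By the first claim, $\mathbb Ee^{\lambda|R|}\le2\mathbb Ee^{\lambda R}$, and we may reveal all labels. The sufficient statistic is then $H\sim\mathcal N(t'\theta,t'I)$ with $t'=t+k=O(d/s^4)$.

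Let $\psi(h)=\log\int e^{su\cdot h}du$. Integration by parts on the sphere gives $\|\nabla\psi(h)\|\le s^2\|h\|/(d-1)$. So $\psi$ is an $(s^2/d)$-Lipschitz function of $\|h\|^2$, and
$$\mathbb Ee^{\lambda R}=\mathbb Ee^{\psi(H+\lambda\theta)-\psi(H)}\le\mathbb E\exp\Big(\frac{2\lambda s^2}d|H\cdot\theta|+\frac{\lambda^2s^4}d\Big).$$
The Gaussian variable $s^2H\cdot\theta/d$ has bounded mean and variance, and $s^4/d\to0$. ∎

**Lemma 7.** *Uniformly in $k$, we have $T^{-1}\int_0^{KT}\mathsf v(t,k)\,dt=o(b^2)$.*

*Proof.* Let $L_t$ be the log-likelihood ratio of the data, averaged over the prior, against pure noise:
$$L_t=\log\int e^{su\cdot W_t-ts^2/2}\prod_{i\le k}e^{-s^2/2}\cosh(su\cdot X_i)\,du.$$
In terms of the innovation Brownian motion $d\tilde B_t=dW_t-\bar\theta_tdt$, Itô's formula gives
$$d\bar\theta_t=\Sigma_t\,d\tilde B_t,\qquad dL_t=\bar\theta_t\cdot d\tilde B_t+\tfrac12\|\bar\theta_t\|^2dt.\tag{13}$$
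Thus $\partial_t\rho=\mathbb E\|\Sigma\|_F^2$, whose average over $t$ is $O(b/T)=o(b^2)$. With Cauchy–Schwarz, this handles the first two terms of (12).

For the third term, note that the law of $L_t$ given $(\theta,Y)$ does not depend on $(\theta,Y)$. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}L_t\le t\,\mathbb E\|\bar\theta\|^2+\sum_i\mathbb E\|\langle y_i\theta\rangle\|^2=\mathbb E[QR]=O(bT).$$
Fix $\eta\in(0,1)$, and let $A_t$ be the average of $\|\bar\theta_{t'}\|^2$ over $t'\in[t,t+\eta T]$. The martingale part of $L$ also has variance $O(bT)$. By (13), the standard deviation of $A_t$ is $O(\sqrt{bT}/(\eta T))=o(b)$. Since $\bar\theta_t$ is a martingale,
$$\mathbb E\big|A_t-\|\bar\theta_t\|^2\big|\lesssim\sqrt{b\,\big(\rho(t+\eta T,k)-\rho(t,k)\big)}.$$
The right side has average $O(b\sqrt\eta)$ over $t$. As $\eta$ is arbitrary, $\mathbb E\big|\|\bar\theta_t\|^2-\rho\big|$ has average $o(b)$. The third absolute moment of $\|\bar\theta_t\|^2-\rho$ is $O(b^3)$ by Lemma 6. By Cauchy–Schwarz, its second moment has average $o(b^2)$. ∎

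Write $\mathsf P_a=\frac12\mathcal N(a,I)+\frac12\mathcal N(-a,I)$.

**Lemma 8.** *Suppose that $\mathsf v(t,k)=o(b^2)$. Then the following hold.*

1. *$\mathbb E\big|\|\bar\theta\|-\sqrt\rho\big|=o(\sqrt b)$. Also $\mathbb E|w\cdot(\theta-\bar\theta)|=o(\sqrt b)$, uniformly over unit vectors $w$ that are conditionally independent of $\theta$ given the data.*
2. *The conditional law of a new unlabeled point is within expected total variation distance $o(b)$ of $\mathsf P_{\bar\theta}$.*
3. *If $bm=O(1)$, the conditional law of $\sqrt m\,\theta+Z$, with fresh noise $Z$, is within expected total variation distance $o(1)$ of $\mathcal N(\sqrt m\,\bar\theta,I)$.*
4. *In experiment $(t,k+1)$, we have $\mathbb E\langle y_{k+1}\rangle^2=\kappa(\rho(t,k))+o(b)$.*

*Proof.* Part 1 follows from (12) and $w^\top\Sigma w\le\|\Sigma\|_F$.

Let $E_a(z)=e^{a\cdot z-\|a\|^2/2}$, with even part $\mathsf C_a$ and odd part $\mathsf S_a$. In $L^2(\mathcal N(0,I))$, the inner products of the pairs $(E_a,E_{a'})$, $(\mathsf C_a,\mathsf C_{a'})$ and $(\mathsf S_a,\mathsf S_{a'})$ are the exponential, $\cosh$ and $\sinh$ of $a\cdot a'$. Put $\mathsf C=\langle\mathsf C_{\theta^1}\rangle$ and $\mathsf S=\langle\mathsf S_{\theta^1}\rangle$. Let $\|\cdot\|_2$ be the $L^2$ norm over the data and an independent $z\sim\mathcal N(0,I)$. Then
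$$\|\mathsf C-\mathsf C_{\bar\theta}\|_2^2=\mathbb E\big[\cosh R-2\cosh(\theta^1\cdot\bar\theta)+\cosh\|\bar\theta\|^2\big].$$
Each of the three arguments is a conditional expectation of $R$. So each is within $o(b)$ of $\rho$ in $L^2$ and satisfies the exponential bound of Lemma 6. The mean value theorem and Cauchy–Schwarz give
$$\|\mathsf C-\mathsf C_{\bar\theta}\|_2^2=o(b^2),\qquad\text{and likewise}\qquad\|\mathsf S-\mathsf S_{\bar\theta}\|_2^2=o(b).$$
The first estimate proves part 2. The same computation with $E_{\sqrt m\,a}$ proves part 3.

For part 4, put $g=\mathsf S/\mathsf C$ and $g_0=\mathsf S_{\bar\theta}/\mathsf C_{\bar\theta}$. Then $\mathbb E\langle y_{k+1}\rangle^2=\mathbb E[g\mathsf S]$, while $\mathbb E[g_0\mathsf S_{\bar\theta}]=\mathbb E\kappa(\|\bar\theta\|^2)=\kappa(\rho)+o(b)$. We have the identity
$$g\mathsf S-g_0\mathsf S_{\bar\theta}=(g+g_0)(\mathsf S-\mathsf S_{\bar\theta})-gg_0(\mathsf C-\mathsf C_{\bar\theta}).$$
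Here $|g|,|g_0|\le1$, and $\|g\|_2,\|g_0\|_2=O(\sqrt b)$. For $s\le1$, the last bound holds because both denominators are at least $e^{-1/2}$ and both numerators have squared norm at most $\sinh b$. So the right side has expectation $o(b)$. ∎

**Proposition 9.** *If $t/T\to\alpha>0$ and $bk/T\to\beta$, then $R/b\to x(\alpha,\beta)$ in $L^2$.*

*Proof.* We first derive an exact identity. Given the data and $Y$, the density of $u$ is proportional to $e^{su\cdot H}$, where $H=W_t+\sum_{i\le k}Y_iX_i$. Integration by parts on the sphere gives
$$(d-1)\rho=s^2\,\mathbb E[\bar\theta\cdot P_uH]=s^2\,\mathbb E\Big[\bar\theta\cdot P_u\Big(B_t+\sum_iY_iZ_i\Big)\Big].$$
The Jacobians of $\bar\theta$ in $W_t$ and in $X_i$ are $\langle(\theta^1-\theta^2)\theta^{1\top}\rangle$ and $\langle y_i^1(\theta^1-\theta^2)\theta^{1\top}\rangle$. Gaussian integration by parts therefore yields
$$(d-1)\rho=s^2\,\mathbb E\Big[Q_{01}\Big(s^2-R_{12}-\frac{R_{01}}{s^2}(R_{01}-R_{02})\Big)\Big].\tag{14}$$

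Call a sequence of pairs $(t,k)$ *good* if $\mathsf v(t,k)=o(b^2)$ and, when $k\ge1$, also
$$\mathsf v(t,k-1)=o(b^2),\qquad\rho(t,k)-\rho(t,k-1)=o(b).$$
Along a good sequence, divide (14) by $bd=s^4T$. Using $|R_{01}|\le s^2$, Lemma 6 and Lemma 8(4), we get
$$\frac\rho b=\Big(1-\frac\rho{s^2}\Big)\frac{\mathbb EQ}T+o(1),\qquad\frac{\mathbb EQ}T=\frac tT+\frac{bk}T\,\frac{\kappa(\rho)}b+o(1).$$
So every limit point of $\rho/b$ is a fixed point of $f$. Since $\alpha>0$, the fixed point is unique. This proves the proposition for good sequences.

Now take any sequence, and fix a small $\eta>0$. There are good sequences $(t^\pm,k^\pm)$ with
$$t^\pm/T\in\alpha\pm[\eta,2\eta],\qquad bk^\pm/T\in\beta\pm[\eta,2\eta],$$
except that we take $k^-=0$ if $\beta=0$. To see this, average over these ranges. Lemma 7 controls $\mathsf v$, and the increments of $\rho$ telescope over $\asymp T/b\to\infty$ values of $k$.

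By Lemma 6, $\mathbb ER$ and $\mathbb ER^2$ at $(t,k)$ lie between their values at $(t^-,k^-)$ and $(t^+,k^+)$. Let $\eta\to0$ and use the continuity of $x(\cdot,\cdot)$. ∎

### D.3 Lower bound on the risk

Fix $\delta>0$, and give the learner the larger experiment $(m+\delta T,n)$. By Proposition 9 and Lemma 8(1), every gain is at most
$$\varphi\big(\sqrt{b\,x(\mu+\delta,\nu)}\big)+o(\sqrt b).$$
Letting $\delta\to0$ bounds the gain by $\varphi(r)+o(\sqrt b)$. This equals $\Gamma(r)+o(\sqrt b)$ if $x_*=0$ or $bm\to\infty$.

It remains to treat $bm=O(1)$, in which case $\mu=0$. By sufficiency, we may take the estimator $w$ to be a function of the unlabeled data $\mathbf X$ and of $U=\sqrt m\,\theta+Z$. Introduce an independent path $W'$ of duration $\delta T$, and put $\theta'=\mathbb E[\theta\mid\mathbf X,W']$.

Also conditioning on $U$ changes this posterior mean, in mean square, by $\rho(m+\delta T,n)-\rho(\delta T,n)$. This is $o(b)$ by Proposition 9. By Lemma 8(1), the gain is therefore $\mathbb E\varphi(w\cdot\theta')+o(\sqrt b)$.

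By Lemma 8(3) and $\mathbb E\|\theta'\|^2=O(b)$, we may replace the conditional law of $U$ by $\mathcal N(\sqrt m\,\theta',I)$ at a further cost $o(\sqrt b)$. Given $\mathbf X$, the law of $\theta'$ is symmetric. Averaging over $\theta'=\pm a$, the conditional gain is at most
$$\varphi(\|a\|)\;\mathrm{TV}\big(\mathcal N(\sqrt m\,a,I),\,\mathcal N(-\sqrt m\,a,I)\big)=\Gamma(\|a\|).$$
So the gain is at most $\Gamma\big(\sqrt{b\,x(\delta,\nu)}\big)+o(\sqrt b)$. Let $\delta\to0$.

### D.4 Upper bound on the risk

If $x_*=0$, a random direction suffices. If $\mu>0$, then $w=\bar\theta/\|\bar\theta\|$ has gain $\varphi(r)+o(\sqrt b)$ by Proposition 9 and Lemma 8(1), and $\varphi(r)\ge\Gamma(r)$.

Assume now that $\mu=0$ and $x_*>0$, so that $\nu>0$. We construct from the unlabeled data a unit vector $w$ with
$$|w\cdot\theta|=r+o_P(\sqrt b).\tag{15}$$
Orienting $w$ with the labels then gives the gain $\mathbb E\Gamma(|w\cdot\theta|)\ge\Gamma(r)-o(\sqrt b)$, as required.

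Let $t=\delta T$, and consider an auxiliary observation $W_t$ that the learner does not see. By (13) and $\mathbb EL_{t,0}\ge0$, the mutual information satisfies
$$I(W_t;X_{1:n})=\mathbb EL_{t,n}-\mathbb EL_{0,n}-\mathbb EL_{t,0}\le\tfrac12\int_0^t\rho(t',n)\,dt'=O(\delta bT).$$
Here the second index of $L$ is the number of unlabeled points. Since $n\asymp T/b$, the chain rule gives some $k\in[(1-\sqrt\delta)n,n)$ with
$$I(W_t;X_{k+1}\mid X_{1:k})=O(\sqrt\delta\,b^2).$$
Now let $\delta\to0$ slowly enough. By Proposition 9, the continuity of $x(\cdot,\cdot)$ and a diagonal argument, we obtain pairs $(t,k)$ for which $R/b\to x_*$ in $L^2$ and this conditional information is $o(b^2)$.

Let $\mathsf P$ be the law of $X_{k+1}$ given $X_{1:k}$ alone. Pinsker's inequality and Lemma 8(2) give $\mathbb E\,\mathrm{TV}(\mathsf P,\mathsf P_{\bar\theta})=o(b)$.

The learner draws $W''$ from the conditional law of $W_t$ given $X_{1:k}$. It computes the posterior mean $\theta''$ as if $W''$ had been observed, and sets $w=\theta''/\|\theta''\|$. The pairs $(X_{1:k},\theta'')$ and $(X_{1:k},\bar\theta)$ have the same law. By the triangle inequality,
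$$\mathbb E\,\mathrm{TV}(\mathsf P_{\theta''},\mathsf P_{\bar\theta})=o(b).$$

Write $P_w\bar\theta=zw'$, with $z\ge0$ and $w'$ a unit vector orthogonal to $w$. Let $\lambda=1/(1+\sqrt{x_*})$. Integrating $\cos(\lambda\,w'\cdot X)$ against the two mixtures gives
$$e^{-\lambda^2/2}(1-\cos\lambda z)\le2\,\mathrm{TV}(\mathsf P_{\theta''},\mathsf P_{\bar\theta}).$$
With probability tending to one, $\lambda z\le\lambda\|\bar\theta\|\le1$. Hence $z^2=o_P(b)$, and so $|w\cdot\bar\theta|=r+o_P(\sqrt b)$. Finally, $w$ is conditionally independent of $\theta$ given $(X_{1:k},W_t)$. Lemma 8(1) now gives (15). ∎

## Appendix E. Proof of Theorem 1(d)

Here $s\to0$. We may assume that $d$ is fixed and that $\mu$ and $\nu$ converge. Uniformly in $c$, we have $\ell(c)=s\phi(0)(1-c)+O(s^3)$. The largest possible value of $\mathbb Ec$ is $\mathbb E_0\|\int u\,p_u\,du\|$, where $p_u$ is the likelihood ratio of $\theta=su$ against $\theta=0$, and $\mathbb E_0$ is expectation under $\theta=0$. Under that law,
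$$\log p_u=\sqrt\mu\,u\cdot Z-\frac\mu2+\sum_{i\le n}\Big[\frac{s^2}2\big((u\cdot X_i)^2-1\big)-\frac{s^4}{12}(u\cdot X_i)^4+O(s^6\|X_i\|^6)\Big].$$
By the central limit theorem and the law of large numbers, the sum converges in distribution, as a continuous function of $u$, to $\sqrt{\nu/2}\,u^\top Gu-\nu/4$.

Also $\mathbb E_0p_u^2=e^{\mu}\cosh^n(s^2)$ is bounded. This gives uniform integrability, and hence convergence of the expectation. The expectation in the theorem is continuous in $(\mu,\nu)$. It is less than one because the limiting posterior has a density on the sphere. ∎

## Appendix F. Proofs of Theorem 2 and Corollary 3

### F.1 Estimation error

**Lower bound.** Since $\|\hat\theta-\theta\|+\|\hat\theta+\theta\|\ge2s$, the argument for (6) gives $\mathcal D^*\ge2sp_0$.

Next put $h=\min\{1,\varepsilon\}/8$ and $x=(1-c)/h$, and apply (4) with $f=(1-x)_+$. We have
$$cf\ge1-2\min\{x,1\},\qquad\nabla f\cdot\nabla c\le2\min\{x,1\},\qquad f^2(1-c^2)\le2h.$$
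So $1-4\,\mathbb E\min\{x,1\}\le\frac12$, and therefore $\mathbb E\sqrt{1-c}\ge\sqrt h/8$. Since $\|\hat\theta-\theta\|\ge s\sqrt{(1-c)/2}$, we get $\mathcal D^*\gtrsim\min\{s,\sqrt{d/M}\}$.

**Upper bound.** The estimators $0$ and $W/m$ have errors at most $s$ and $\sqrt{d/m}$. For a third estimator, take $v$ from Lemma 5 using all unlabeled points, and return $s\operatorname{sign}(v\cdot W)v$.

With $a=|v\cdot u|$, we have $\bar\Phi(aS)\le\bar\Phi(S)+C\zeta$ for all $S\ge0$, by the inequality used in B.2. So the error of the third estimator is at most a constant times
$$s\,\mathbb E\sqrt\zeta+sp_0\lesssim\sqrt{d/(bn)}+sp_0.$$
Use the best of the three. ∎

### F.2 Excess risk

The three lower bounds are (5), (6) and $\mathcal E^*\ge F(N)$.

Suppose the upper bound fails in one of the cases (i)–(iii), with $F(N)$ omitted in (i) and (ii). Then there is a sequence in that case, with $N_0\to\infty$, along which the ratio of $\mathcal E^*$ to the claimed bound diverges.

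If $\Lambda\to\infty$ along a subsequence, then $N\to\infty$. Cases (i) and (ii) force $d=o(N)$, so Theorem 1(a) gives a contradiction. In case (iii), a further subsequence falls under Theorem 1(a) or 1(b), which is again a contradiction.

If $\Lambda=O(1)$, we use $\mathcal E^*\le\Delta$. When $s$ is bounded, $s^2M\le\Lambda d$ shows that the first term of the bound is of order $s$. When $s\to\infty$, which is possible only in case (iii), we have $r_+(N)=O(1)$. Then $F(N)\gtrsim1$ by (5). In both situations the ratio is bounded, a contradiction. ∎

### F.3 Proof of Corollary 3

For a UL+ algorithm, $|c|$ does not depend on the labeled data. So (5) applies to UL+ with $\kappa(s^2)n$ in place of $M$.

In part 1, we have $bm/d\to\infty$, so $\Delta p_0\le se^{-s^2m/2}=o(\phi(s)/(sm))$. Put $C_*=\phi(s)(d-1)/(2s)$. Theorem 1(a) gives $\mathcal E^*\sim C_*/M$ and $\mathcal E^*_{\rm SL}\sim C_*/m$. Inequality (5) gives $\mathcal E^*_{\rm UL+}\ge(1-o(1))C_*/(\kappa(s^2)n)$.

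To match the last bound, run Algorithm 1 with unlabeled points in step 1, and omit the labeled points from $M'$ and from the sum in step 4. This is a UL+ algorithm. The proof in B.2 applies with $\kappa(s^2)n$ in place of $M$, and with $m'=m$ in the orientation term.

In part 2, Theorem 1(b) gives $\mathcal E^*\sim F(2n)=n^{-2+o(1)}$. By (5), both baselines have risk at least $\bar\Phi(r_+(n))-\bar\Phi(s)$. This is $n^{-1+o(1)}$, because $r_+(n)^2\sim2\log n$ and $s^2\ge n$ for large $n$. ∎
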